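\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sg}{\mathrm{sg}}

\begin{document}

\title{Noise as Memory: The Accuracy of Finite-Memory Extortion in Noisy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A zero-determinant strategy lets one player of the iterated prisoner's dilemma impose a linear relation on the two long-run payoffs. Hao, Rong and Zhou showed that perception errors restrict this power for memory-one strategies: strong extortion disappears, and only a reduced range of pinning and weak extortion relations survives. We extend their result to every finite memory, in the same model of private errors and undiscounted payoffs. For each pinning or extortion relation lost to noise, we find how the least worst-case error depends on the memory. For strong extortion it is $\Theta(1/n)$ for randomized machines with $n$ states, and $e^{-\Theta(m)}$ for strategies that recall the last $m$ rounds. When the baseline of the lost relation lies strictly between the payoffs of mutual defection and mutual cooperation, the two errors are $e^{-\Theta(n)}$ and $\exp(-e^{\Theta(m)})$. In particular, no finite memory restores a lost relation exactly. The exponentially accurate extortioner keeps his records in his own perception errors, at the price of a very long convergence time. His privacy is essential: if the opponent sees his actions and signals, the least error of memory-$m$ strong extortion is $\Theta(1/m)$.
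\end{abstract}

\maketitle

\section{Introduction}

Repeated games are the standard model of lasting relationships between selfish agents, and a basic question about them is how much of the outcome one agent can dictate. Press and Dyson \cite{PD} gave a striking answer for the iterated prisoner's dilemma. Their zero-determinant (ZD) strategies remember a single round, yet they force the long-run payoffs onto a line
\begin{equation}\label{line}
s_X-l=\chi\,(s_Y-l)
\end{equation}
whatever the opponent does. The baseline $l$ can be any number between the payoff $P$ of mutual defection and the payoff $R$ of mutual cooperation. For $\chi>1$, the choice $l=P$ gives extortion and $l=R$ gives the generous strategies \cite{SP}. The limit $\chi=\infty$ pins the opponent's payoff at $l$ \cite{BNS}.

Hao, Rong and Zhou \cite{HRZ} carried this theory to games in which each player privately misperceives the other's action with positive probability. They found that memory-one pinning and \emph{weak extortion} ($l>P$) survive on a range that shrinks with the noise, while \emph{strong extortion} ($l=P$) fails at every noise level. Mamiya and Ichinose \cite{MI} showed that, apart from unconditional strategies, no other memory-one strategy enforces a linear relation. Mamiya, Miyagawa and Ichinose \cite{MMI} computed the surviving range in closed form, also with discounting. Longer memory has been studied under perfect monitoring. Ueda constructed memory-two ZD strategies \cite{U2} and, in stochastic games, feedback and finite-state strategies that control payoffs \cite{UF}. Dimou and McAvoy \cite{DM} proved that in discounted games every enforceable relation is enforced by a simple reactive learning rule, so that a long memory adds nothing.

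Under noise, memory should matter, because it allows errors to be averaged out. With unlimited memory, enforcing Eq.~(\ref{line}) is a problem of approachability \cite{Blackwell,Perchet}. Between one round and unlimited memory there is a quantitative question: how closely can a given finite memory enforce a relation that the noise has taken away?

We answer this question for machines with $n$ states and for memory-$m$ strategies, against arbitrary opponents (Theorem~\ref{main}). The upper and lower bounds match up to the constants hidden in the $\Theta$ notation. The lower bounds extend the impossibility result of Ref.~\cite{HRZ} to all finite memories and make it quantitative. The upper bounds show that all the lost relations return approximately, even when the noise is too strong for any memory-one pinning or extortion.

The main case is memory-$m$ strong extortion. A player with bounded recall usually stores information in his own actions \cite{Lehrer,Peretz}. An extortioner who does so must cooperate about once every $m$ rounds even against a defector, which costs order $1/m$. We prove that $1/m$ is the true order if the opponent sees his actions and signals (Theorem~\ref{public}). In the private model of Ref.~\cite{HRZ}, however, we construct a strategy whose error is exponentially small in $m$. It uses the noise itself as storage, in a way that the opponent can hardly detect or influence.

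\section{Noisy Repeated Game with Finite Memory}

We use the model of Ref.~\cite{HRZ}. In round $t$, player X (he) chooses $a_t\in\{C,D\}$ and player Y (she) simultaneously chooses $y_t\in\{C,D\}$. Each then receives a private signal of the other's action. The correct signal is $g$ for $C$ and $b$ for $D$, and X's signal is denoted by $\omega_t$. Neither signal is wrong with probability $\tau$, a given one alone is wrong with probability $\varepsilon$, and both are wrong with probability $r$. The errors of a round are independent of the past and of the current actions. The probabilities are known and satisfy
\[
\tau+2\varepsilon+r=1,\qquad \tau>\varepsilon>r>0 .
\]
Each signal is thus wrong with probability $\mu=\varepsilon+r\in(0,1/2)$. The expected stage payoffs at $CC,CD,DC,DD$ are $U_X=(R,S,T,P)$ and $U_Y=(R,T,S,P)$, where $T>R>P>S$.

Fix $1<\chi\le\infty$ and $P\le l\le R$, and put
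\[
f=\chi^{-1}(U_X-l)-(U_Y-l),
\]
with $\chi^{-1}=0$ for pinning. Equation~(\ref{line}) says that $f$ has long-run average zero. The \emph{error} of a strategy of X is
\begin{equation}
\err=\sup_{Y}\ \limsup_{N\to\infty}\Big|\frac1N\sum_{t=1}^N\E f(a_t,y_t)\Big| .
\end{equation}
The supremum is over all strategies of Y, which may be randomized and may use all her past actions and signals.

We consider two kinds of finite memory for X. An \emph{$n$-state machine} starts from a fixed distribution on $n$ states and cooperates with a probability that depends on its state. It draws its next state from a distribution that depends on its state, action and signal. A \emph{memory-$m$ strategy} cooperates with a probability that depends only on the \emph{window} of the last $m$ pairs $(a_t,\omega_t)$, starting from a fixed fictitious window. Neither kind has a clock. Let $A_n$ and $M_m$ be the infima of the error over the two classes. Both sequences are nonincreasing, and since there are $4^m$ windows,
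\begin{equation}\label{AM}
M_m\ge A_{4^m}.
\end{equation}
The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the payoffs, the noise, $\chi$ and $l$, but never on a strategy.

\section{Payoff Control under Finite Memory}

We have $f(D,D)=(1-\chi^{-1})(l-P)$ and $f(C,C)=-(1-\chi^{-1})(R-l)$. The differences $\lambda_a=f(a,C)-f(a,D)$ are
\[
\lambda_D=\chi^{-1}(T-P)+P-S>0,\qquad \lambda_C=\chi^{-1}(R-S)+T-R>0 .
\]
Hence
\begin{equation}\label{signs}
f(D,C)>f(D,D)\ge0\ge f(C,C)>f(C,D).
\end{equation}
Player X does not observe $f(a_t,y_t)$, but he can compute
\[
\hat f(a,g)=f(a,C)+\frac{\mu\lambda_a}{1-2\mu},\qquad
\hat f(a,b)=f(a,D)-\frac{\mu\lambda_a}{1-2\mu}.
\]
Given the past and the current actions, $\hat f(a_t,\omega_t)$ has mean $f(a_t,y_t)$. Put $B=\max|\hat f|$, so that also $|f|\le B$.

We always have $\hat f(C,b)<0<\hat f(D,g)$. The inequalities $\hat f(D,b)\ge0$ and $\hat f(C,g)\le0$ are equivalent to $l\ge l_-$ and $l\le l_+$ respectively, where
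\[
l_-=P+\frac{\mu\lambda_D}{(1-2\mu)(1-\chi^{-1})},\qquad
l_+=R-\frac{\mu\lambda_C}{(1-2\mu)(1-\chi^{-1})}.
\]
If both hold, X can cooperate after $(a,\omega)$ with probability $\mathbf 1_{\{a=C\}}+\hat f(a,\omega)/B$. Then
\[
\E f(a_t,y_t)=B\,[\PP(a_{t+1}=C)-\PP(a_t=C)],
\]
and the sum over $t$ telescopes, as in Akin's lemma \cite{Akin}. This is the noisy ZD strategy of Ref.~\cite{HRZ}. It is a two-state machine whose state is the next action. Its range $l_-\le l\le l_+$ \cite{MMI} never contains $P$ or $R$, and it may be empty. We record this known case as part (a) of our main theorem.

\begin{theorem}\label{main}
Let $\tau>\varepsilon>r>0$, $T>R>P>S$, $1<\chi\le\infty$ and $P\le l\le R$.
\begin{enumerate}
\item[(a)] If $l_-\le l\le l_+$, then $A_2=M_1=0$.
\item[(b)] If $P<l<R$, and $l<l_-$ or $l>l_+$, then
\[
A_n=e^{-\Theta(n)},\qquad M_m=\exp\big(-e^{\Theta(m)}\big).
\]
\item[(c)] If $l=P$ or $l=R$, then
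\[
A_n=\Theta(1/n),\qquad M_m=e^{-\Theta(m)}.
\]
\end{enumerate}
\end{theorem}

Call Y \emph{informed} if she also observes X's past actions and signals.

\begin{theorem}\label{public}
Under the same assumptions, let $l=P$ or $l=R$. Against informed opponents, the infimum of the error over memory-$m$ strategies is $\Theta(1/m)$.
\end{theorem}

Two tools are used in both of the following sections. The first follows the method of Leighton and Rivest \cite{LR} for finite-memory estimation; see also Hellman and Cover \cite{HC}. Suppose that Y cooperates independently in each round with probability $\eta$. Then X's signals are independent, and each is good with probability $q=\mu+(1-2\mu)\eta$.

\begin{lemma}\label{tree}
For every $n$-state machine there are polynomials
\[
Q_C(q)=\sum_{i=0}^{n-1}\alpha_iq^i(1-q)^{n-1-i},\qquad
Q(q)=\sum_{i=0}^{n-1}\alpha'_iq^i(1-q)^{n-1-i},
\]
with $0\le\alpha_i\le\alpha_i'$ and $\sum_i\alpha_i'=1$, such that X's expected long-run frequency of cooperation is $x(q)=Q_C(q)/Q(q)$ for all $q\in[\mu,1-\mu]$.
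\end{lemma}

\begin{proof}
The state is a Markov chain with matrix $q\Pi_g+(1-q)\Pi_b$, where $\Pi_g$ and $\Pi_b$ are stochastic matrices. Restart it from its initial distribution with probability $\theta>0$ at each step. The new matrix has the same form and has a single closed class. The Markov chain tree theorem \cite{LR} states that the stationary probability of a state is then proportional to the sum, over spanning trees directed towards that state, of the product of the $n-1$ transition probabilities on the tree. After normalization, this gives the stated form for the restarted chain. As $\theta\to0$, its stationary distribution is an Abel mean that converges to the Ces\`aro limit of the original chain. Pass to a subsequence along which the coefficients converge. The limiting $Q$ is positive on $(0,1)$, so the formula persists.
\end{proof}

Against this opponent the long-run average of $f$ is
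\begin{equation}\label{F}
F(q)=x(q)\phi_C(q)+(1-x(q))\phi_D(q),\qquad \phi_a(q)=q\hat f(a,g)+(1-q)\hat f(a,b),
\end{equation}
and $|F|\le\err$ on $[\mu,1-\mu]$.

The second tool is a bounded counter. It is a finite, randomized version of the running accounts used in cumulative reciprocity \cite{Li} and in feedback strategies \cite{UF}.

\begin{lemma}\label{counter}
A counter takes values in $\{1,\dots,2V\}$. At step $t$ a move $\xi_t\in\{-1,0,1\}$ is proposed, and it is made unless it leaves this range. Suppose that, for some $\kappa\in[0,1]$, the mean of $\xi_t$ given the past is at least $\kappa$ when the counter is at most $V$, and at most $-\kappa$ otherwise. Then
\[
\limsup_{N\to\infty}\Big|\frac1N\sum_{t=1}^N\E\xi_t\Big|\le\min\{(1-\kappa)^V,\,1/V\}.
\]
\end{lemma}

\begin{proof}
Let $u_i$ and $v_i$ be the expected numbers of upward and downward proposals at value $i$ in the first $N$ steps. For $i\le V$ the hypothesis gives $v_i\le(1-\kappa)u_i$. Moves from $i$ to $i+1$ alternate with moves back, so $u_i\le v_{i+1}+1$. It follows that
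\[
v_1\le(1-\kappa)^iv_{i+1}+V\qquad(0\le i\le V).
\]
Taking $i=V$ gives $v_1\le(1-\kappa)^VN+V$. Summing over $i<V$ gives $v_1\le N/V+V$. The same bounds hold for $u_{2V}$. Finally, $\sum_t\E\xi_t$ differs from $u_{2V}-v_1$ by the expected net displacement, which is at most $2V$ in absolute value.
\end{proof}

To \emph{round} a number $v\in[-1,1]$ will mean to propose the move $\operatorname{sign}v$ with probability $|v|$, and the move $0$ otherwise. The proposed move has mean $v$.

\section{Pinning and Weak Extortion under Finite Memory}\label{weak}

We prove Theorem~\ref{main}(b), beginning with the lower bounds. Suppose that $l<l_-$. Then $\phi_C(0)$ and $\phi_D(0)$ are both negative. So there are constants $q_0\in(0,\mu)$ and $c>0$ with $\phi_C(q_0),\phi_D(q_0)\le-c$. For any $n$-state machine, the polynomial
\[
Q_C\phi_C+(Q-Q_C)\phi_D
\]
has degree at most $n$. On $[\mu,1-\mu]$ it equals $QF$, so it is bounded there by $\err$ in absolute value. At $q_0$ its absolute value is at least $cQ(q_0)\ge cq_0^{\,n-1}$.

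By Chebyshev's extremal inequality \cite{Rivlin}, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|u|)^n$ at every real $u$ with $|u|\ge1$. Substituting $u=(2q-1)/(1-2\mu)$, we obtain
\[
A_n\ge c\,\big(q_0(1-2\mu)/2\big)^n .
\]
If $l>l_+$, then $\phi_C(1)$ and $\phi_D(1)$ are both positive, and the same argument applies near $q=1$. Equation~(\ref{AM}) now gives $M_m\ge\exp(-O(4^m))$.

For the upper bound on $A_n$, take a counter with $V=\lfloor n/2\rfloor$. The machine defects in the lower half of the range, cooperates in the upper half, and moves by rounding $\hat f(a_t,\omega_t)/B$. Then $B\,\E\xi_t=\E f(a_t,y_t)$. By Eq.~(\ref{signs}), Lemma~\ref{counter} applies with
\[
\kappa=\min\{f(D,D),-f(C,C)\}/B .
\]
Hence, for every $l\in[P,R]$,
\begin{equation}\label{Aup}
A_n\le B\min\{(1-\kappa)^{\lfloor n/2\rfloor},\,1/\lfloor n/2\rfloor\}.
\end{equation}
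In case (b) we have $\kappa>0$, so $A_n=e^{-\Theta(n)}$.

For the upper bound on $M_m$, X writes a counter into his own actions. He plays in blocks of length $K=2J+5$, with $J$ as large as possible subject to $2K\le m$. A block consists of the header $CCDCC$ and a body of $J$ pairs, each pair being $CC$ or $DD$. Each counter value is assigned its own body. At the end of a block, X moves the counter by rounding
\begin{equation}\label{blocksum}
\frac1{BK}\sum_{t\ \text{in the block}}\hat f(a_t,\omega_t),
\end{equation}
and he then plays the block of the new value.

This rule can be implemented with memory $m$. The pattern $CDC$ occurs only in headers, so the window reveals the position in the current block. The window also contains the whole previous block, which determines the distribution of the current one. Player X draws each action from that distribution, conditioned on the actions he has already played in the block. The initial window is chosen to end with two complete blocks.

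Let $i=\lfloor\kappa K/8\rfloor$ and $V=2^i$. The $V$ lower values receive the bodies made of $i$ arbitrary pairs followed by $D$'s. The $V$ upper values receive those made of $i$ arbitrary pairs followed by $C$'s. For large $K$, the header and the arbitrary pairs occupy at most $\kappa K/3$ rounds. Given the past at the start of a block, the mean of (\ref{blocksum}) is therefore at least $\kappa-2\kappa/3=\kappa/3$ for a lower value, and at most $-\kappa/3$ for an upper value. Lemma~\ref{counter}, with one step per block, gives
\[
M_m\le B(1-\kappa/3)^{2^i}.
\]
Since $i=\Theta(m)$, Theorem~\ref{main}(b) is proved.

\section{Strong Extortion under Finite Memory}

We now prove Theorems~\ref{main}(c) and~\ref{public}. The proofs use only Eq.~(\ref{signs}) and the vanishing of $f(D,D)$ or $f(C,C)$. Exchanging $C$ with $D$, $g$ with $b$, and $f$ with $-f$ preserves Eq.~(\ref{signs}) and interchanges the two cases. We may therefore assume $l=P$, that is, $f(D,D)=0$.

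\subsection{The limit of any finite memory}

Fix an $n$-state machine. Against constant defection, $F(\mu)=x(\mu)f(C,D)$, so $x(\mu)\le\err/|f(C,D)|$. Now let Y cooperate with probability $\eta=\mu^2/n$. Comparing the polynomials of Lemma~\ref{tree} term by term gives
\[
x(q)\le\Big(\frac{q(1-\mu)}{\mu(1-q)}\Big)^{n-1}x(\mu)\le\Big(1+\frac1n\Big)^{n-1}x(\mu)\le3x(\mu).
\]
By Eq.~(\ref{F}), $\err\ge F(q)\ge\eta f(D,C)-2Bx(q)$. Hence
\[
A_n\ge\frac{\mu^2f(D,C)}{1+6B/|f(C,D)|}\cdot\frac1n .
\]
Together with Eq.~(\ref{Aup}), this gives $A_n=\Theta(1/n)$. By Eq.~(\ref{AM}), $M_m$ is at least a positive constant times $4^{-m}$.

\subsection{Keeping records in the noise}

It remains to construct a memory-$m$ strategy with exponentially small error. As in a review strategy \cite{Radner,Matsushima}, X will keep one action for a long time and change it on the evidence of a large sample of signals. He has no room to store the running count of good signals. Instead he scrambles his signals, and waits until the scrambled sequence happens to spell out a correct running count. Each entry of such a record can be checked against the preceding entry within one window. He uses his actions only to cross out false entries, and entries of any kind are exponentially rare.

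Given whether Y's signal is wrong, X's signal is wrong with probability $\varepsilon/(\tau+\varepsilon)$ or $r/(\varepsilon+r)$. Put
\[
\beta=\max\Big\{\frac{\tau-\varepsilon}{\tau+\varepsilon},\frac{\varepsilon-r}{\varepsilon+r}\Big\}\in(0,1),
\]
and fix $\gamma\in(0,1/50]$ with $2^{4\gamma}\beta^{1/4}\le1$. For large $m$ let
\[
k=\lfloor m/4\rfloor,\quad d=\lfloor\gamma k\rfloor,\quad K=k+d,\quad L=2^{\lfloor d/5\rfloor},\quad\delta=2^{-d}/\beta .
\]
Let $z_t=1$ if $\omega_t=g$ and $z_t=0$ otherwise. The fictitious past has $a_t=D$ and $z_t=0$ for $t\le0$. For a filter $h\in\{0,1\}^k$, define the scrambled bits and the \emph{words}
\[
\pi_t=\sum_{i=0}^{k-1}h_iz_{t-i}\bmod2,\qquad W_t=(\pi_{t-d+1},\dots,\pi_t).
\]
The word $W_t$ depends only on $z_{t-K+2},\dots,z_t$. Linear codes are a known means of removing bias from independent bits \cite{Lacharme}. We need a version for overlapping windows.

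\begin{lemma}\label{hash}
For large $m$ there is a filter $h$ with the following property. Let $j\le3$, and let $t_1<\dots<t_j$ be rounds at mutual distances between $d$ and $K$. Suppose that the bits $z_t$ with $t_1-K+2\le t\le t_j$ are independent, and that all but at most one of them satisfy $|\E(-1)^{z_t}|\le\beta$. Then $(W_{t_1},\dots,W_{t_j})$ takes each value with probability between $2^{-jd}(1-\delta)$ and $2^{-jd}(1+\delta)$.
\end{lemma}

\begin{proof}
Regard $h$ as a polynomial over $\mathbb F_2$. A nonempty sum of entries of the $j$ words has the form
\[
\sum_iu_i\pi_{t_j-i}=\sum_i(uh)_i\,z_{t_j-i},
\]
where $u$ is a nonzero polynomial. Over all choices of the rounds, at most $(K+1)^22^{3d}$ polynomials $u$ occur.

Choose $h$ uniformly at random. If the lowest term of $u$ has degree $v$, the coefficients of $uh$ of degrees $v,\dots,v+k-1$ are an invertible triangular image of $h$. They are therefore independent fair bits. By Hoeffding's inequality, $uh$ has fewer than $k/4$ nonzero coefficients with probability at most $e^{-k/8}$. Since $d\le k/50$, we have $(K+1)^22^{3d}e^{-k/8}<1$ for large $k$. So there is an $h$ for which every such $uh$ has at least $k/4$ nonzero coefficients.

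For this $h$, every nontrivial Fourier coefficient of the joint law of the words is at most $\beta^{k/4-1}$ in absolute value. By Fourier inversion, the relative deviation from the uniform law is at most $2^{3d}\beta^{k/4-1}\le\delta$.
\end{proof}

Fix such a filter. To each pair $(j,c)$ with $1\le j\le L$ and $0\le c\le j$, assign a distinct binary string $v$ of length $1+2\log_2L$. The corresponding \emph{entry} is the word of length $d$
\[
\langle j,c\rangle=0\cdots0\,1\,v\,1 .
\]
It stands for the statement that $c$ of the first $j$ sampled signals were good. Entries make up a fraction $\nu\le2L^22^{-d}$ of all words. Call round $t$ a \emph{checkpoint} if $W_t$ is an entry.

Entries form a non-overlapping code of the kind used for synchronization \cite{Gilbert}. Indeed, for large $d$ the leading run of zeros is longer than $v$, so a run of that length occurs nowhere else in an entry. As an entry also ends in $1$, no entry can begin inside another. Hence \emph{checkpoints are at least $d$ rounds apart}.

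A checkpoint $t$ with $W_t=\langle j,c\rangle$ has \emph{level} $j$. It is \emph{valid} in the following two cases, and \emph{invalid} otherwise:
\begin{enumerate}
\item[(i)] $j=1$, $c=z_{t-K+1}$, and none of the preceding $2K+1$ rounds is a checkpoint;
\item[(ii)] $j>1$, the previous checkpoint is $t-K$, it is valid, and $W_{t-K}=\langle j-1,\,c-z_{t-K+1}\rangle$.
\end{enumerate}
Put $\sg(D)=1$, $\sg(C)=-1$, and
\[
\bar f(a,c)=\frac{c\hat f(a,g)+(L-c)\hat f(a,b)}L,\qquad
w(a,c)=\frac{\max\{\sg(a)\bar f(a,c),\,0\}}B\in[0,1].
\]

\medskip\noindent\textbf{The strategy.} Player X repeats his previous action, with two exceptions.
\begin{itemize}
\item After an invalid checkpoint $t$, he changes his action in round $t+1$ and changes it back in round $t+2$.
\item After a valid checkpoint $t$ with $W_t=\langle L,c\rangle$, he changes his action in round $t+1$ with probability $w(a_t,c)$. We call this change a \emph{switch}.
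\end{itemize}

Although validity is defined recursively, this is a memory-$m$ strategy. Because checkpoints are far apart, a past checkpoint $t'$ is valid exactly when $a_{t'+1}=a_{t'+2}$. The recursion in (ii) can thus be replaced by a look at two past actions. To act in round $t+1$, X must classify rounds $t-1$ and $t$. This needs only the rounds $t-3K,\dots,t$, and $3K+1\le m$ for large $m$.

\subsection{Error of the strategy}

Our estimates will hold for finite horizons, uniformly in Y's strategy. We may therefore condition on her random choices and assume that she is deterministic.

We compare the true play with an auxiliary one. Fix the full history through some round, and fix a finite sequence $\alpha$ of subsequent actions of X. Let $\PP^\alpha$ be the law of the continuation when X plays $\alpha$ regardless of his signals. Two facts will be used.

\emph{Comparison.} A continuation in which X plays $\alpha$ has true probability at most its $\PP^\alpha$-probability. Equality holds if X's strategy prescribes these actions with certainty along that continuation. This is because the two probabilities differ only by the factors contributed by X's choices.

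\emph{Independence.} Under $\PP^\alpha$, Y's actions are determined by her own perception errors. Conditional on those errors, the new bits $z_t$ are independent and satisfy $|\E(-1)^{z_t}|\le\beta$. This is where the privacy of X's signals enters.

\medskip\noindent\emph{Step 1: checkpoints are rare.}
Let $t\ge K$, and condition on the history through round $t-K+1$. Each checkpoint causes at most two changes of action. So X changes his action at most $2K/d+2=O(1)$ times within the next $K-1$ rounds, and only $K^{O(1)}$ sequences $\alpha$ can occur there. For each of them, Lemma~\ref{hash} bounds the $\PP^\alpha$-probability that $t$ is a checkpoint by $(1+\delta)\nu$. Summing over $\alpha$, we obtain
\begin{equation}\label{rare}
\PP(t\text{ is a checkpoint})\le\zeta,\qquad\text{where }\ \nu\le\zeta\le K^{O(1)}L^22^{-d}.
\end{equation}

\medskip\noindent\emph{Step 2: the probability of a complete record hardly depends on Y.}
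Fix $s>K$. For $1\le j\le L$ put
\[
t_j=s+(j+1)K,\qquad \sigma_j=t_j-K+1,\qquad c_j=z_{\sigma_1}+\dots+z_{\sigma_j}.
\]
We call $\sigma_1,\dots,\sigma_L$ the sample rounds. Define the events
\begin{align*}
\mathcal A&=\{W_{t_j}=\langle j,c_j\rangle\text{ for all }j\},\\
\mathcal C&=\{\text{no round of }[s-1,t_L]\text{ other than }t_1,\dots,t_L\text{ is a checkpoint}\},\\
\mathcal U&=\{\text{some round of }(s,t_L]\text{ is a checkpoint}\}.
\end{align*}
By (i) and (ii), $t_L$ is a valid checkpoint of level $L$ exactly on $\mathcal A\cap\mathcal C$.

Call a history through round $s$ \emph{quiet} if neither $s-1$ nor $s$ is a checkpoint. Fix a quiet history and put $a=a_s$. Write $\PP_s$ for the true conditional law of the rounds up to $t_L$, and $\PP^\circ$ for the auxiliary law in which X plays $a$ throughout. On $\mathcal A\cap\mathcal C$, and also on the complement of $\mathcal U$, the strategy prescribes $a$ with certainty through round $t_L$. The two laws therefore agree on both events. In particular, $\PP_s(\mathcal U)=\PP^\circ(\mathcal U)$.

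Work under $\PP^\circ$. Let $\mathcal G$ be the information consisting of Y's perception errors up to round $t_L$ and the $L$ sample bits. Given $\mathcal G$, the other new bits are independent and satisfy the bound $\beta$. The word $W_{t_j}$ depends only on the rounds $\sigma_j+1,\dots,t_j$. These intervals are disjoint and contain no sample round. With $p=2^{-dL}$, Lemma~\ref{hash} gives
\begin{equation}\label{PA}
p(1-\delta)^L\le\PP^\circ(\mathcal A\mid\mathcal G)\le p(1+\delta)^L\le2p ,
\end{equation}
where the last inequality holds for large $m$ because $L\delta\to0$.

On $\mathcal A\setminus\mathcal C$ there is an additional checkpoint $t\in(s,t_L)$. We distinguish two cases.

First, checkpoints in $(s,s+K]$ depend only on bits up to round $s+K$. They are independent of $\mathcal A$ given $\mathcal G$. Together they contribute at most $2p\,\PP^\circ(\mathcal U\mid\mathcal G)$ to $\PP^\circ(\mathcal A\setminus\mathcal C\mid\mathcal G)$.

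Second, let $t_j-K<t<t_j$ for some $j$. On $\mathcal A$, round $t$ can be a checkpoint only if it is at distance at least $d$ from every $t_i$. In that case apply Lemma~\ref{hash} to $(t_{j-1},t,t_j)$, or to $(t,t_1)$ if $j=1$. The bits involved all come after round $s$ and include only one sample bit, $z_{\sigma_j}$. They are disjoint from the bits of the remaining words $W_{t_i}$. So the conditional probability that $\mathcal A$ holds and $t$ is a checkpoint is at most $\nu p(1+\delta)^L\le2\nu p$.

There are fewer than $LK$ rounds of the second kind. Combining the two cases with Eq.~(\ref{PA}), we get
\begin{equation}\label{flat}
\E^\circ\big|p^{-1}\PP^\circ(\mathcal A\cap\mathcal C\mid\mathcal G)-1\big|=O\big(L\delta+LK\nu+\PP_s(\mathcal U)\big).
\end{equation}

\medskip\noindent\emph{Step 3: switches measure the payoffs.}
Let $I_s=\sg(a_{t_L})$ if X switches in round $t_L+1$, and $I_s=0$ otherwise. Put
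\[
\Phi_s=\frac1L\sum_{j=1}^Lf(a_{\sigma_j},y_{\sigma_j}).
\]
On a quiet history, let $Z=B\,\sg(a)\,w(a,c_L)$. This variable is determined by $\mathcal G$ and satisfies $|Z|\le B$. Since the two laws agree on $\mathcal A\cap\mathcal C$,
\begin{equation}\label{sw}
B\,\E_sI_s=\E^\circ\big[Z\,\PP^\circ(\mathcal A\cap\mathcal C\mid\mathcal G)\big].
\end{equation}
The number $Z$ is the point nearest to $\bar f(a,c_L)$ on the half-line $\{v:\sg(a)v\ge0\}$. Under $\PP^\circ$, Eq.~(\ref{signs}) puts $\Phi_s$ on this half-line. Moreover, $\bar f(a,c_L)-\Phi_s$ is the average of the $L$ martingale differences $\hat f(a,\omega_{\sigma_j})-f(a,y_{\sigma_j})$, each of variance at most $B^2$. Hence
\begin{equation}\label{est}
\E^\circ|Z-\Phi_s|\le\E^\circ|\bar f(a,c_L)-\Phi_s|\le B/\sqrt L .
\end{equation}
The two laws agree outside $\mathcal U$, so $|\E^\circ\Phi_s-\E_s\Phi_s|\le2B\,\PP_s(\mathcal U)$. With Eqs.~(\ref{flat})--(\ref{est}), this shows that on every quiet history
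\[
\big|(B/p)\,\E_sI_s-\E_s\Phi_s\big|=O\big(L^{-1/2}+L\delta+LK\nu+\PP_s(\mathcal U)\big).
\]
On the other histories, $I_s=0$ and $|\Phi_s|\le B$. By Eq.~(\ref{rare}), these histories have probability at most $2\zeta$, and $\PP(\mathcal U)\le(L+1)K\zeta$. Averaging over the history gives
\begin{equation}\label{key}
\big|(B/p)\,\E I_s-\E\Phi_s\big|=O\big(L^{-1/2}+L\delta+LK\zeta\big)=O(2^{-d/10}),
\end{equation}
because $L\delta=O(2^{-4d/5})$ and $LK\zeta\le K^{O(1)}2^{-2d/5}$.

\medskip\noindent\emph{Step 4: switches alternate.}
X's actions at two consecutive checkpoints differ exactly when he switches after the first. Switches therefore alternate in direction, and $|\sum_{s=K+1}^NI_s|\le1$. Also, $\sum_{s=K+1}^N\Phi_s$ differs from $\sum_{t=1}^Nf(a_t,y_t)$ by $O(LK)$. Summing Eq.~(\ref{key}) over $s$, we obtain
\begin{equation}\label{final}
\Big|\frac1N\sum_{t=1}^N\E f(a_t,y_t)\Big|=O\Big(2^{-d/10}+\frac{2^{dL}+LK}N\Big)
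\end{equation}
for every opponent. Since $d=\Theta(m)$, letting $N\to\infty$ completes the proof of Theorem~\ref{main}.

\subsection{Informed opponents}

We turn to Theorem~\ref{public}. For the upper bound, use the blocks of Sec.~\ref{weak}, of length $2J+5$, with $V=J\ge3$. The lower counter values receive the bodies with exactly one pair $CC$, and the upper values those with exactly one pair $DD$. Omit the header and this exceptional pair from the sum (\ref{blocksum}). By Eq.~(\ref{signs}), Lemma~\ref{counter} applies with $\kappa=0$, whatever Y knows about the past. Seven rounds per block are omitted, so the error is at most $B/J+7B/(2J+5)=O(1/m)$.

For the lower bound, suppose that along some sequence $m\to\infty$ there are memory-$m$ strategies with $\err=o(1/m)$ against informed opponents. An informed Y faces a finite Markov decision process whose state $\mathbf w$ is X's window and whose reward is $f$. Both signals are always possible, so the transition graph does not depend on her actions. Each closed communicating class is thus irreducible under every stationary policy.

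We use the standard theory of such processes \cite[Sec.~8.4]{Puterman}. In each closed class, the largest and smallest average rewards $\rho^+$ and $\rho^-$ do not depend on the starting state and are attained by stationary policies. Moreover, there is a function $H$ on the class such that
\begin{equation}\label{slack}
\Psi(\mathbf w,y):=H(\mathbf w)+\rho^+-\E[f+H(\mathbf w')\mid\mathbf w,y]\ge0
\end{equation}
for all $\mathbf w$ and $y$, where $\mathbf w'$ is the next window.

Constant defection shows that $\rho^-\le0$ in every class. Player Y can defect until a closed class is entered, and then either maximize or minimize. Averaging over the class entered gives $|\E\rho^\pm|\le\err$. Some class therefore has $\rho^+-2\rho^-\le3\,\err$. Together with $\rho^-\le\min\{\rho^+,0\}$, this implies $|\rho^\pm|\le3\,\err$.

Let $(\mathbf w_t)$ be the stationary chain on this class when Y always defects, and put $H_t=H(\mathbf w_t)$. In this chain $f\le0$ and $\E f\ge\rho^-$. Therefore
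\[
\E|f|=|f(C,D)|\,\PP(a_t=C)\le3\,\err,\qquad \E\Psi(\mathbf w_0,D)=\rho^+-\E f\le6\,\err .
\]
Summing the one-step drifts given by Eq.~(\ref{slack}), we get
\[
\E\big|\E[H_t\mid\mathbf w_0]-H_0\big|\le\Gamma:=12m\,\err=o(1)\qquad(1\le t\le m).
\]
For any real $c$, it follows that
\[
\E[(H_t-c)_+;H_0>c]\ge\E[H_t-c;H_0>c]\ge\E(H_0-c)_+-\Gamma .
\]
By stationarity, $\E(H_t-c)_+=\E(H_0-c)_+$. Subtracting, and repeating the argument for $-H$, we obtain
\begin{equation}\label{cross}
\E[(H_t-c)_+;H_0\le c]\le\Gamma,\qquad\E[(c-H_t)_+;H_0\ge c]\le\Gamma\qquad(1\le t\le m).
\end{equation}

Since $\PP(a_t=C)=o(1/m)$, the window contains no $C$ with probability $1-o(1)$. Let $\tilde H_t$ be the value of $H$ at the window obtained from $\mathbf w_t$ by replacing all its actions with $D$, with $H=0$ outside the class. Then $H_t=\tilde H_t$ with probability $1-o(1)$. The variables $\tilde H_0$ and $\tilde H_m$ depend on disjoint sets of signals, so they are independent and identically distributed. Let $c$ be a median of their law, and fix $\theta>0$. By Eq.~(\ref{cross}),
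\[
\tfrac12\PP(\tilde H_m>c+\theta)\le\PP(\tilde H_0\le c,\ \tilde H_m>c+\theta)\le\Gamma/\theta+o(1),
\]
and likewise for the lower tail. So the event $\mathcal E=\{|H_0-c|\le\theta\}$ has probability $1-o(1)$. Applying Eq.~(\ref{cross}) with $t=1$ at the levels $c\pm\theta$ gives
\begin{equation}\label{near}
\E[\,|H_1-c|;\mathcal E\,]\le\theta+2\Gamma .
\end{equation}

On the other hand, let $\lambda=\min\{\lambda_C,\lambda_D\}$. Each signal has probability at least $\mu$ when Y defects. Hence the law of the next window under either action of Y is at most $1/\mu$ times its law under $D$. Using $\Psi(\mathbf w_0,C)\ge0$, we find
\begin{align*}
\lambda&\le\E[f\mid\mathbf w_0,C]-\E[f\mid\mathbf w_0,D]\\
&\le\Psi(\mathbf w_0,D)+\E[H(\mathbf w')\mid\mathbf w_0,D]-\E[H(\mathbf w')\mid\mathbf w_0,C]\\
&\le\Psi(\mathbf w_0,D)+\frac2\mu\,\E\big[\,|H_1-c|\ \big|\ \mathbf w_0\big].
\end{align*}
Integrating over $\mathcal E$ and using Eq.~(\ref{near}) gives $\lambda\le2\theta/\mu+o(1)$. This is false for $\theta=\lambda\mu/4$, which proves Theorem~\ref{public}.

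\subsection{Payoffs of the extortioner}

Approximate enforcement keeps the strategic force of extortion. Return to private signals, and assume $l=P$, $\chi<\infty$ and the usual condition $2R>T+S$. The quantity $(R-S)U_X+(T-R)U_Y$ equals $R(T-S)$ whenever Y cooperates, and it is strictly smaller whenever she defects. Combine this with $s_X-P=\chi(s_Y-P)+O(\err)$. Against full cooperation we get
\[
s_Y=P+v+O(\err),\qquad s_X=P+\chi v+O(\err),\qquad v=\frac{(R-P)(T-S)}{\chi(R-S)+T-R}.
\]
The same two relations apply to any reply whose long-run action frequencies exist. If it earns Y at least as much as full cooperation, it defects with frequency $O(\err)$ and yields these same payoffs. For $(R,S,T,P)=(3,0,5,1)$ they are
\[
s_X=\frac{2+13\chi}{2+3\chi}+O(\err),\qquad s_Y=\frac{12+3\chi}{2+3\chi}+O(\err).
\]
These are the payoffs of Press and Dyson. The concession $l-P\ge l_--P$ required of a memory-one extortioner is replaced by a term that is exponentially small in $m$.

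\section{Conclusion and Discussion}

Among the pinning and extortion relations with baseline in $[P,R]$, those that a finite memory enforces exactly under perception errors are the ones that memory one already enforces. All the others can be approximated, at a speed that depends on whether the baseline is an endpoint of $[P,R]$. In both cases, $m$ rounds of recall are worth $e^{\Theta(m)}$ freely programmable states. For an interior baseline this is achieved by writing on one's own actions. At an endpoint it is achieved by reading records from the private noise, and it fails against an informed opponent. The endpoint $l=R$ also bears on the question in Ref.~\cite{HRZ} of whether generous strategies exist under noise: with finite memory, their linear relation can be enforced approximately but never exactly, at the same rates as strong extortion.

The results concern expected long-run averages with known error rates. Our bound (\ref{final}) for the exponentially accurate strategy takes effect only after a number of rounds that is doubly exponential in $m$. The strategy therefore marks the limit of what bounded recall can do, and is not offered as a model of behavior. We leave open whether such a delay is necessary, and we have not determined the sharp constants in Theorems~\ref{main} and~\ref{public}. The exponent given by our construction tends to zero with the noise, because the noise supplies the storage. It would be interesting to know whether the optimal exponent does so too.

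\end{document}
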